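# A short proof of a corrected semilocal convergence theorem for the Jarratt method

Claude

*Autonomous unpublished manuscript*

## Abstract

Argyros, Cho and Khattri stated a semilocal convergence theorem for the inverse-free Jarratt method in a Banach space. Two scalar examples show that it is false as printed. We correct three constants, one in the majorizing sequences and two in the fourth-order bounds, and give a short, self-contained proof of the corrected theorem. The operator hypotheses are unchanged: bounded second and third derivatives, a Lipschitz third derivative and a center-Lipschitz first derivative. The scalar convergence conditions are replaced by one weaker inequality, and the recurrent functions by one induction. The printed majorizing sequences remain valid if the center-Lipschitz constant is at most 5/6 of the bound on the second derivative.

**MSC:** 65H10; 65J15; 49M15

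**Keywords:** Jarratt method; Banach space; majorizing sequence; center-Lipschitz condition; semilocal convergence

## 1 Introduction

Let $\mathcal X,\mathcal Y$ be Banach spaces, let $\mathcal D\subseteq\mathcal X$ be convex, and let $F:\mathcal D\to\mathcal Y$ be Fréchet-differentiable. We seek a solution $x^*$ of

$$F(x)=0. \tag{1.1}$$

Starting from $x_0\in\mathcal D$, the inverse-free Jarratt method (JM) computes

$$
\begin{aligned}
y_n&=x_n-F'(x_n)^{-1}F(x_n),\\
\mathcal B_n&=F'(x_n)^{-1}\Big(F'\big(x_n+\tfrac23(y_n-x_n)\big)-F'(x_n)\Big),\\
x_{n+1}&=y_n-\tfrac34\mathcal B_n\big(\mathcal I-\tfrac32\mathcal B_n\big)(y_n-x_n).
\end{aligned}\tag{1.2}
$$

This variant of Jarratt's scheme [2] was analyzed by Argyros, Chen and Qian [3] with a quadratic majorant, and by Ezquerro, Gutiérrez, Hernández and Salanova [4] with a system of recurrence relations. Argyros, Cho and Khattri [1] (see also [5]) brought a center-Lipschitz constant into the majorizing sequences. Their main result, [1, Theorem 3.4], rests on two families of recurrent polynomials, the roots of four polynomials, and a second induction for the order of convergence. For the estimate of $F(x_{n+1})$ they refer to [3].

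That theorem cannot be proved as printed. Its ball may contain no solution (Example 3.5), and both of its fourth-order bounds may fail (Example 3.6). We prove all of its conclusions, under a weaker convergence condition, after three corrections:

- the coefficient $M^3/3$ in the majorizing sequences becomes $M^3/2$, which is optimal, and the radius of the ball changes accordingly;
- the constant $b$ governing the fourth-order bounds becomes the larger constant $c$ of (3.1);
- the factor $p$ in those bounds becomes $M(1+M\eta)/2$.

The first correction is unnecessary when $M_0\le 5M/6$.

The simplification comes from following the quotient $u_n=(s_n-t_n)/(1-M_0t_n)^2$, where $\{s_n\},\{t_n\}$ are the majorizing sequences. It satisfies $u_{n+1}\le q_0^3u_n^4$ with an explicit $q_0$, and this gives convergence and fourth order together. Following such a quantity is a classical idea. It goes back to Kantorovich [6], underlies the recurrence relations of [4, 7], and has been systematized by Proinov [8]. Our contributions are this choice of $u_n$, the corrections, and the result for $M_0\le5M/6$.

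## 2 Semilocal convergence analysis of (JM)

We write $U(x,r)$ and $\overline U(x,r)$ for open and closed balls. Throughout, $F$ is three times Fréchet-differentiable, and $\eta,M,M_0>0$ and $N,L\ge0$ are constants such that, for all $x,y\in\mathcal D$,

$$F'(x_0)^{-1}\in\mathcal L(\mathcal Y,\mathcal X),\qquad \|F'(x_0)^{-1}F(x_0)\|\le\eta, \tag{2.1}$$

$$\|F'(x_0)^{-1}F''(x)\|\le M,\qquad \|F'(x_0)^{-1}F'''(x)\|\le N, \tag{2.2}$$

$$\|F'(x_0)^{-1}(F'''(x)-F'''(y))\|\le L\|x-y\|, \tag{2.3}$$

$$\|F'(x_0)^{-1}(F'(x)-F'(x_0))\|\le M_0\|x-x_0\|. \tag{2.4}$$

Replacing $F$ by $F'(x_0)^{-1}F$ changes neither the iterates nor the zeros, so we assume $F'(x_0)=\mathcal I$.

Fix $\lambda\in[0,\frac12]$. With the abbreviations

$$\delta_n=s_n-t_n,\qquad \varepsilon_n=t_{n+1}-s_n,\qquad \gamma_n=1-M_0t_n,$$

define $\{t_n\},\{s_n\}$ by $t_0=0$, $s_0=\eta$ and

$$
\begin{aligned}
\varepsilon_n&=\frac{M(1+M\delta_n)\delta_n^2}{2\gamma_n^2},\\
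\gamma_{n+1}\delta_{n+1}&=\frac{M\varepsilon_n^2}{2}+\frac{13L\delta_n^4}{108}+\frac{NM\delta_n^4}{9\gamma_n}+\frac{\lambda M^3\delta_n^4}{\gamma_n^2}.
\end{aligned}\tag{2.5}
$$

The sequences of [1, (3.5)] are those with $\lambda=\frac13$. Write $t^*=\lim t_n$ when the limit exists, and put

$$h=M\eta,\qquad \alpha=\frac{h(1+h)}2,\qquad S=\frac{h\alpha^2}{2}+\frac{13L\eta^3}{108}+\frac{2N\alpha\eta}{9M}+\frac{2\alpha h}{3}.$$

Thus $t_1=(1+\alpha)\eta$ and $\gamma_1=1-M_0(1+\alpha)\eta$.

The *(C) conditions* of [1] require that $\gamma_1>0$ and $S<1$, and that $\phi_0=S/\gamma_1$ be less than $1$ and at most the positive root of each of

$$
\begin{aligned}
f_1(t)&=2\alpha\big(t-1+2M_0\eta(\alpha+2)\big),\\
g(t)&=M(1+h)(t^2-t)+4M_0\alpha\big((1+\alpha)t-1\big),\\
h_1(t)&=(1-\gamma_1)(t^2+t)+S-1,\\
g_1(t)&=M_0\eta t\big((1+\alpha)t-1\big)+(S/\eta)(t-1).
\end{aligned}\tag{2.6}
$$

The statement to be corrected is the following.

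**Assertion 2.1** ([1, Theorem 3.4]) *Let $\lambda=\frac13$. Assume (2.1)–(2.4), the (C) conditions and $\overline U(x_0,t^*)\subseteq\mathcal D$.*

*(1) The iterates of (JM) are well defined, lie in $\overline U(x_0,t^*)$ and converge to a zero $x^*$ of $F$, the only one in that ball. For $n\ge0$,*

$$
\begin{aligned}
\|y_n-x_n\|&\le s_n-t_n,&\qquad \|x_{n+1}-y_n\|&\le t_{n+1}-s_n,\\
\|x_n-x^*\|&\le t^*-t_n,& \|y_n-x^*\|&\le t^*-s_n.
\end{aligned}\tag{2.7}
$$

*(2) If $t^*\le R\le 2/M_0-t^*$ and $U(x_0,R)\subseteq\mathcal D$, then $F$ has no other zero in $U(x_0,R)$.*

*(3) Let $b=\frac{M^3}8+\frac{13L}{108}+\frac{NM}9+\frac{M^3}3$ and $\sqrt[3]b<q<1/\eta$. Put*

$$p_0=\frac1{M_0}\Big(1-\frac{\sqrt[3]b}q\Big),\qquad p=\frac{Mq}{2\sqrt[3]b},\qquad g_3(\eta)=\eta+\frac1q+\frac p{q^2}\Big(\frac{(q\eta)^2}{1-(q\eta)^2}+\eta^2\Big).$$

*If $\min\{t_1,g_3(\eta)\}\le p_0$, then for $n\ge0$,*

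$$s_n-t_n\le\frac1q(q\eta)^{4^n},\qquad t_{n+1}-s_n\le\frac p{q^2}(q\eta)^{2\cdot4^n}. \tag{2.8}$$

**Remarks 2.2** We have resolved some misprints in [1].

(1) The operator hypotheses of its Theorem 3.4 are read as [1, (2.1)–(2.5), (2.19)], and the balls are centered at $x_0$. The term $NM/q$ printed in $b$ is read as $NM/9$, as in the proof of [1, Proposition 3.3].

(2) The printed numerator of $\phi_0$ has an extra summand $-1$ and lacks a factor $\eta$ in its first term. It is negative for the example of [1], although [1] asserts $\phi_0>0$. We use $S/\gamma_1$, the value required by [1, (3.10)] at $k=0$.

Our counterexamples have $\eta=1$ and $N=0$. They satisfy the hypotheses with the printed $b$ and $\phi_0$ as well.

We now estimate one step of (JM). Residual estimates of this kind are standard for the method (compare [3, 4]), and we claim no novelty for the technique. We give the whole proof because the constants matter.

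**Lemma 2.3** *Let $x\in\mathcal D$ satisfy $\|F'(x)^{-1}\|\le1/\gamma$ with $0<\gamma\le1$. Put $d=-F'(x)^{-1}F(x)$, and suppose that $\|d\|\le\delta$ and $y=x+d\in\mathcal D$. Let $x_+$ be the successor of $x$ under (JM). Take $m=M$; if $x=x_0$, one may also take $m=M_0$. Then*

$$\|x_+-y\|\le\frac{m(1+m\delta)\delta^2}{2\gamma^2}. \tag{2.9}$$

*If also $x_+\in\mathcal D$, then*

$$\|F(x_+)\|\le\frac M2\|x_+-y\|^2+\frac{L\delta^4}{12}+\frac{Nm\delta^4}{12\gamma}+\frac{m^3\delta^4}{2\gamma^2}. \tag{2.10}$$

*Proof* Put

$$A=F'(x),\qquad P=F'(y)-A,\qquad B=A^{-1}\big(F'(x+\tfrac23d)-A\big),$$

so that $e:=x_+-y=-\frac34Bd+\frac98B^2d$. By (2.2), or by (2.4) when $x=x_0$,

$$\|P\|\le m\delta,\qquad \|B\|\le\frac{2m\delta}{3\gamma}.$$

Hence $\|e\|\le m\delta^2(\gamma+m\delta)/(2\gamma^2)$, which gives (2.9).

Expanding $F'(y)e=(A+P)e$, we obtain

$$
\begin{aligned}
F(x_+)={}&\big[F(x_+)-F(y)-F'(y)e\big]+\big[F(y)-\tfrac34ABd\big]\\
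&-\tfrac34\big(P-\tfrac32AB\big)Bd+\tfrac98PB^2d.
\end{aligned}
$$

We bound these four terms, in order, by the four terms of (2.10). The first is at most $M\|e\|^2/2$ by Taylor's formula.

For the second, let $\psi(\tau)=F'(x+\tau d)d$. Since $F(x)=-\psi(0)$,

$$F(y)-\tfrac34ABd=\int_0^1\psi(\tau)\,d\tau-\tfrac14\psi(0)-\tfrac34\psi(\tfrac23).$$

This is the error of the two-point Radau rule, and it vanishes on $1,\tau,\tau^2$. By (2.3), $\psi$ differs from its quadratic Taylor polynomial at $0$ by at most $L\delta^4\tau^3/6$. So the second term is at most $(\frac1{24}+\frac1{27})L\delta^4\le L\delta^4/12$.

For the third, the operator

$$P-\tfrac32AB=\int_0^1\big(F''(x+\tau d)-F''(x+\tfrac23\tau d)\big)d\;d\tau$$

has norm at most $N\delta^2/6$. The third and fourth terms are therefore at most

$$\frac34\cdot\frac{N\delta^2}6\cdot\frac{2m\delta^2}{3\gamma}=\frac{Nm\delta^4}{12\gamma}
\qquad\text{and}\qquad
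\frac98\,m\delta\Big(\frac{2m\delta}{3\gamma}\Big)^2\delta=\frac{m^3\delta^4}{2\gamma^2}.\qquad\square$$

## 3 Semilocal convergence analysis of (JM) using one scalar inequality

**Definition 3.1** From now on, put

$$p=\frac{M(1+M\eta)}2,\qquad c=\frac{Mp^2}2+\frac{13L}{108}+\frac{NM}9+\lambda M^3. \tag{3.1}$$

*Condition (H)* is the inequality

$$\big(\sqrt[3]c+M_0(1+\alpha)\big)\eta<1. \tag{H}$$

Equivalently, $\gamma_1>0$ and the number $q_0=\sqrt[3]c/\gamma_1$ satisfies $q_0\eta<1$.

The next lemma takes the place of both Lemma 3.2 and Proposition 3.3 of [1].

**Lemma 3.2** *Under (H), the sequences (2.5) are well defined, satisfy $t_n\le s_n\le t_{n+1}$, and converge to a limit $t^*<1/M_0$. The bounds (2.8) hold for every $q\in[q_0,1/\eta)$, with $p$ as in (3.1).*

*Proof* Put $u_n=\delta_n/\gamma_n^2$. We prove by induction that $0<\gamma_n\le1$ and $0\le u_n\le\eta$. This is true for $n=0$. If it is true for $n$, then $0\le\delta_n\le\eta$, and since $p\eta=\alpha$,

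$$0\le\varepsilon_n\le p\gamma_n^2u_n^2\le\alpha\delta_n. \tag{3.2}$$

Consequently

$$\gamma_n\ge\gamma_{n+1}=\gamma_n-M_0(\delta_n+\varepsilon_n)\ge\gamma_n\big(1-M_0(1+\alpha)u_n\big)\ge\gamma_n\gamma_1>0. \tag{3.3}$$

Inserting (3.2) and $\delta_n=\gamma_n^2u_n$ in (2.5) gives $0\le\gamma_{n+1}\delta_{n+1}\le c\gamma_n^4u_n^4$. Hence

$$0\le u_{n+1}\le\frac{c\gamma_n^4}{\gamma_{n+1}^3}\,u_n^4\le q_0^3u_n^4\le\eta, \tag{3.4}$$

which closes the induction.

For $q\in[q_0,1/\eta)$, (3.4) gives $qu_{n+1}\le(qu_n)^4$, so $qu_n\le(q\eta)^{4^n}$. As $\delta_n\le u_n$ and $\varepsilon_n\le pu_n^2$, the bounds (2.8) follow. Moreover $\sum u_n<\infty$, so (3.3) yields

$$1-M_0t_n\ge\prod_{k\ge0}\big(1-M_0(1+\alpha)u_k\big)>0.$$

The two monotone, interlacing sequences thus have a common limit $t^*<1/M_0$. $\square$

The following comparison serves only to show that the hypotheses of [1] are covered.

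**Proposition 3.3** *The (C) conditions imply (H) for every $\lambda\in[0,\frac12]$. Under the (C) conditions, the requirements on $q$ in Assertion 2.1(3), with $c$ in place of $b$, are equivalent to $q\in[q_0,1/\eta)$.*

*Proof* If $h\ge1$, then $\alpha\ge1$ and $S\ge\frac12+\frac23>1$. So $h<1$ and $\alpha<1$. Comparing term by term,

$$
\begin{aligned}
c\eta^3&=\frac{h\alpha^2}2+\frac{13L\eta^3}{108}+\frac{N\eta^2h}9+\lambda h^3\\
&\le\frac{h\alpha^2}2+\frac{13L\eta^3}{108}+\frac{N\eta^2(1+h)}9+\frac{h^2(1+h)}3=S.
\end{aligned}
$$

Since $f_1(\phi_0)\le0$,

$$\phi_0\le1-2M_0\eta(\alpha+2)<1-2M_0\eta(\alpha+1)\le\gamma_1^2.$$

Thus $c\eta^3\le\gamma_1\phi_0<\gamma_1^3$, which is (H).

For $0<q<1/\eta$ we have $g_3(\eta)>2\eta>t_1$, so the minimum in Assertion 2.1(3) is $t_1$. The inequality $M_0t_1\le1-\sqrt[3]c/q$ is equivalent to $q\ge q_0$, and $q_0>\sqrt[3]c$. $\square$

**Theorem 3.4** *Assume (2.1)–(2.4), and let either*

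*(a) $\lambda=\frac12$, or*

*(b) $\lambda=\frac13$ and $M_0\le\frac56M$.*

*Suppose that (H) holds, as it does under the (C) conditions, and that $\overline U(x_0,t^*)\subseteq\mathcal D$.*

*(1) The iterates of (JM) are well defined, lie in $\overline U(x_0,t^*)$ and converge to a zero $x^*$ of $F$, the only one in that ball. The estimates (2.7) hold for all $n\ge0$.*

*(2) If $t^*\le R\le2/M_0-t^*$ and $U(x_0,R)\subseteq\mathcal D$, then $F$ has no other zero in $U(x_0,R)$.*

*(3) The bounds (2.8) hold for every $q\in[q_0,1/\eta)$, with $p=M(1+M\eta)/2$.*

*Proof* Part (3) is contained in Lemma 3.2.

In case (a), let $\kappa_n=1$ for all $n$. In case (b), let $\kappa_0=1$ and $\kappa_n=\frac{125}{144}$ for $n\ge1$. We prove by induction that

$$\|x_n-x_0\|\le t_n,\qquad \|F(x_n)\|\le\kappa_n\gamma_n\delta_n. \tag{3.5}$$

For $n=0$ this follows from (2.1). Assume it for $n$. By (2.4), $\|F'(x_n)-\mathcal I\|\le1-\gamma_n<1$, so the Neumann series gives $\|F'(x_n)^{-1}\|\le1/\gamma_n$. Hence $\|y_n-x_n\|\le\kappa_n\delta_n\le\delta_n$ and $y_n\in\overline U(x_0,s_n)\subseteq\mathcal D$.

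Apply Lemma 2.3 with $\gamma=\gamma_n$, $\delta=\kappa_n\delta_n$ and $m=\rho M$. Here $\rho=1$, except at the step $n=0$ of case (b), where $\rho=M_0/M\le\frac56$. By (2.9),

$$\|x_{n+1}-y_n\|\le\rho\kappa_n^2\varepsilon_n\le\varepsilon_n,$$

so $x_{n+1}\in\overline U(x_0,t_{n+1})\subseteq\mathcal D$. Comparing (2.10) with (2.5) term by term,

$$\|F(x_{n+1})\|\le\kappa_n^4\max\Big\{\rho^2,\ \frac9{13},\ \frac{3\rho}4,\ \frac{\rho^3}{2\lambda}\Big\}\,\gamma_{n+1}\delta_{n+1}.$$

In case (a), the factor in front of $\gamma_{n+1}\delta_{n+1}$ is $1$. In case (b), it is at most $\frac32(\frac56)^3=\frac{125}{144}$ for $n=0$. For $n\ge1$ it is $\frac32\kappa_n^4\le\kappa_{n+1}$, because $(\frac{125}{144})^3<0.87^3<\frac23$. This proves (3.5) and the first line of (2.7).

Summing those estimates shows that $x_0,y_0,x_1,y_1,\dots$ is a Cauchy sequence, and that its limit $x^*\in\overline U(x_0,t^*)$ satisfies the second line of (2.7). Since $\|F(x_n)\|\le\delta_n\to0$, we have $F(x^*)=0$.

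Finally, let $w$ be a zero of $F$ in $\overline U(x_0,t^*)$, or in $U(x_0,R)$ with $R$ as in (2). In both cases $t^*+\|w-x_0\|<2/M_0$; in the first this uses $t^*<1/M_0$. By (2.4), the operator $T=\int_0^1F'(x^*+\tau(w-x^*))\,d\tau$ satisfies

$$\|T-\mathcal I\|\le\frac{M_0}2\big(t^*+\|w-x_0\|\big)<1.$$

So $T$ is invertible, and $T(w-x^*)=F(w)-F(x^*)=0$ gives $w=x^*$. $\square$

The next two examples show that corrections are necessary. Both use

$$\mathcal D=\mathbb R,\qquad F(x)=x-1-\frac{M_0}2x^2,\qquad x_0=0,\qquad \eta=1,\qquad M=0.1,\qquad N=L=0,$$

with $0<M_0\le0.1$. Then (2.1)–(2.4) hold, and

$$\alpha=0.055,\qquad \gamma_1\ge0.8945,\qquad S<0.004,\qquad \phi_0<0.005.$$

Each polynomial in (2.6) is negative at $t=\frac12$, so its positive root exceeds $\frac12$. Thus the (C) conditions hold.

**Example 3.5** Let $M_0=0.1$. Then $y_0=1$, $x_1=t_1=1.055$, and

$$|y_1-x_1|=\frac{0.00015125+0.0005}{0.8945},\qquad s_1-t_1=\frac{0.00015125+0.001\lambda}{0.8945}.$$

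So (2.7) fails for every $\lambda<\frac12$, and the coefficient in Theorem 3.4(a) is optimal.

For the printed value $\lambda=\frac13$, existence fails too. Here $\delta_1<0.000542$ and $q_0<0.1$. By (3.2), and by Lemma 3.2 with $q=0.1$,

$$t^*\le t_1+(1+\alpha)\Big(\delta_1+\sum_{n\ge2}10^{\,1-4^n}\Big)<1.0556.$$

The zeros of $F$ are $10\pm\sqrt{80}$, and both exceed $1.0557$. Hence $\overline U(x_0,t^*)$ contains no zero, contrary to Assertion 2.1(1).

**Example 3.6** Let $M_0=10^{-4}$, $\lambda=\frac13$ and $q=0.078$. In this example $b$, $p_0$ and $p$ have the values given in Assertion 2.1(3). Then $b=11/24000$ and $0.0771<\sqrt[3]b<0.0772$. Therefore

$$p<0.051,\qquad t_1<g_3(\eta)<23<100<p_0,$$

and the hypotheses of Assertion 2.1(3) hold. However,

$$t_1-s_0=0.055>p\eta^2,\qquad s_1-t_1>0.000484>q^3\eta^4.$$

Both bounds in (2.8) thus fail with the printed constants. They would still fail if the minimum in the hypothesis were replaced by a maximum.

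**Example 3.7** Consider [1, Example 3.5], where

$$F(\xi_1,\xi_2)=(\xi_1^3-2\xi_1-5,\ \xi_2^3-2\xi_2-5),\qquad \mathcal D=[1,3]^2,\qquad x_0=(2,2).$$

In the maximum norm, $\eta=0.1$, $M=1.8$, $N=0.6$, $L=0$ and $M_0=1.5=\frac56M$. For $\lambda=\frac13$ we get $p=1.062$, $c<3.08$, $\gamma_1=0.83407$ and $q_0<1.75$. So (H) holds, and $\overline U(x_0,t^*)\subseteq\mathcal D$ because $t^*<1/M_0<1$. By Theorem 3.4(b), the sequences tabulated in [1, Table 1] do majorize the iterates.

**Remarks 3.8** (1) Condition (H) is strictly weaker than the (C) conditions. Take $M_0=M$, $N=L=0$ and $\lambda=\frac12$. Then $f_1(\phi_0)\le0$ forces $M\eta<\frac14$, whereas (H) holds for $M\eta\le0.44$. We do not claim that (H) contains the different criterion of [3], recalled in [1, Theorem 2.1].

(2) With $p$ as in (3.1), the second bound in (2.8) is an equality at $n=0$, so $p$ cannot be lowered. Since $\delta_1=c\eta^4/\gamma_1$, the first bound at $n=1$ requires $q^3\ge c/\gamma_1$. Our sufficient condition $q^3\ge c/\gamma_1^3$ agrees with this in the limit $M_0\to0$.

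(3) The auxiliary bound $t^{**}$ of [1, Lemma 3.2] is not a conclusion of [1, Theorem 3.4]. We neither use nor assert it.

(4) Our detailed comparison is with [1], and we know of no other proof of its main theorem. We have not consulted the full texts of [3–5], and we make no claim about the constants in them.

## 4 Conclusions

The main theorem of [1] is false as printed. With three constants corrected, all of its conclusions hold under the same operator hypotheses, the inclusion $\overline U(x_0,t^*)\subseteq\mathcal D$, and the single inequality (H), which the original conditions imply. The proof consists of a one-step Taylor estimate, the scalar inequality $u_{n+1}\le q_0^3u_n^4$, and the usual majorization argument. When $M_0\le5M/6$, the same proof justifies the original majorizing sequences.

## References

1. Argyros, IK, Cho, YJ, Khattri, SK: On a new semilocal convergence analysis for the Jarratt method. J. Inequal. Appl. **2013**, 194 (2013)
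2. Jarratt, P: Some fourth order multipoint iterative methods for solving equations. Math. Comput. **20**, 434–437 (1966)
3. Argyros, IK, Chen, D, Qian, Q: An inverse-free Jarratt type approximation in a Banach space. Approx. Theory Appl. **12**, 19–30 (1996)
4. Ezquerro, JA, Gutiérrez, JM, Hernández, MA, Salanova, MA: The application of an inverse-free Jarratt-type approximation to nonlinear integral equations of Hammerstein-type. Comput. Math. Appl. **36**(4), 9–20 (1998)
5. Argyros, IK, Khattri, SK, George, S: On a new semilocal convergence analysis for the Jarratt method. Panam. Math. J. **28**(2), 72–90 (2018)
6. Kantorovich, LV: On Newton's method for functional equations. Dokl. Akad. Nauk SSSR **59**, 1237–1240 (1948)
7. Candela, V, Marquina, A: Recurrence relations for rational cubic methods I: the Halley method. Computing **44**, 169–184 (1990)
8. Proinov, PD: General convergence theorems for iterative processes and applications to the Weierstrass root-finding method. arXiv:1503.05243 (2015)
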